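\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\out}{\operatorname{out}}
\newcommand{\home}{\mathrm{home}}
\newcommand{\away}{\mathrm{away}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Almost Cubic Lower Bound for Deterministic Sign-Based Pivoting in the P-Matrix Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sign-based pivot rule for the P-Matrix Linear Complementarity Problem (P-LCP) sees which basic variables are negative and exchanges some of them for their complements. We prove that \emph{every} deterministic rule of this kind, even with unlimited memory and computing power, needs $\Omega(n^3/\log n)$ exchanges on some non-degenerate P-LCP of dimension $n$. If it may exchange many variables at once, it still needs $\Omega(n^2/\log n)$ iterations. The best bound in the literature that covers all such rules is linear. Our instances have polynomial encoding length and come from discounted Markov decision processes with two actions per state. The bounds therefore carry over to deterministic sign-based rules for P-matroid unique sink orientations, policy iteration, and the simplex method on combinatorial cubes. A short halving argument gives a computationally inefficient rule of the same kind that uses $O(n^4)$ exchanges on every non-degenerate P-LCP, so the first bound is optimal up to a factor of $O(n\log n)$.
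\end{abstract}

\section{Introduction}

Lower bounds for pivoting algorithms are usually proved one rule at a time. A bad instance exploits some habit of the rule, and says nothing about the next rule that is proposed. It is much harder to rule out a whole model of algorithms, in particular if these may remember their history and learn from it. In this paper, we prove such a bound for the P-Matrix Linear Complementarity Problem (P-LCP).

Stickney and Watson~\cite{SW78} observed that a non-degenerate P-LCP of dimension $n$ orients the edges of the $n$-dimensional cube. The vertices are the complementary bases, the outgoing edges correspond to the negative basic variables, and the solution is the unique sink. These orientations are called \emph{P-cubes}. They are special cases of the \emph{P-matroid USOs} of Klaus~\cite{Klaus}, which in turn are special \emph{unique sink orientations (USOs)}~\cite{SzW01}. Many classical algorithms for the P-LCP look only at this orientation. They repeatedly flip one coordinate, or a block of coordinates, in which the current vertex has an outgoing edge. We call such algorithms \emph{sign-based pivot rules}. From every vertex there is a directed path of length at most $n$ to the sink, so the only obstacle for such a rule is its lack of information.

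On general USOs this obstacle is serious, even for algorithms that may evaluate arbitrary vertices. Schurr and Szab\'o~\cite{SS04} proved a deterministic lower bound of $\Omega(n^2/\log n)$ evaluations, and Balig\'acs, Disser and Mosis~\cite{BDM26} recently raised this to $n^{\Omega(\log n)}$, also for randomized algorithms. However, almost no USO is a P-cube~\cite{FGKS14}. Borzechowski and Weber~\cite{BW23} showed that the adversary of Schurr and Szab\'o can be forced out of the class of P-matroid USOs. By composing degenerate instances, they obtained a deterministic lower bound of $n$ evaluations for P-matroid USOs and P-cubes. We know of no better bound in the literature that covers all deterministic sign-based pivot rules on either class.

We show that every deterministic sign-based pivot rule can be forced to evaluate $\Omega(n^2/\log n)$ vertices of a P-cube, and to flip $\Omega(n^3/\log n)$ coordinates in total (Theorem~\ref{thm:main}). Thus block pivoting on P-cubes is subject to the full bound of Schurr and Szab\'o, and simple pivoting to a bound that is larger by a factor of $n$. Our P-cubes are acyclic and arise from linear programs. The exponent $3$ cannot be raised beyond $4$ (Proposition~\ref{prop:upper}).

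The bound is the product of three factors. In a \emph{stage}, most edges point towards a common target, and the rule flips $\Omega(n)$ coordinates. One of the last coordinates it flips turns out to be a \emph{trigger}, which stays fixed and reverses the target. A \emph{phase} consists of $\Omega(n)$ stages. At its end, we fix a \emph{key} of only $O(\log n)$ coordinates for good, and release all triggers. This leaves room for $\Omega(n/\log n)$ phases. The main difficulty is to realize all this by a single matrix. A coordinate may be a trigger in many phases and belong to a key in another, and none of these roles may be visible before its time.

The lower bound uses that the rule is deterministic, sees only the signs of the basic variables, and flips only outgoing coordinates. We do not improve the known bounds for algorithms that evaluate arbitrary vertices, and we leave open whether P-matroid USOs require superpolynomially many evaluations.

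\subsection{Related Work}

The idea of trapping the sink in a face of logarithmic codimension, and starting afresh inside this face, is due to Schurr and Szab\'o~\cite{SS04}. Batziou, Fearnley, Hollender and Savani~\cite{BFHS26} developed it into a deterministic $\Omega(n^3/\log n)$ bound for arbitrary evaluations in general USOs. We borrow their notion of a \emph{safe} vertex, and a similar notion appears in~\cite{BDM26}. These works reorient edges freely and do not produce realizations. To realize our nested faces, we use the composition of degenerate right-hand sides from~\cite{BW23}, which goes back to Las Vergnas~\cite{LV78}.

Exponential lower bounds are known for individual rules, both for the P-LCP~\cite{Murty78,Morris02} and for policy iteration~\cite{Fearnley10}. Disser, Loho, Maat and Mosis~\cite{DLMM26} prove superpolynomial bounds for classes of ranking-based rules with restricted memory, on parity games and Markov decision processes. On the other hand, realizability can make a class of USOs provably easier~\cite{GWW25}, and for K-matrices every simple principal pivoting method needs only $O(n)$ steps~\cite{FFGL09}.

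\subsection{Paper Overview}

Section~\ref{sec:prelim} defines our model and the decision processes from which we obtain P-cubes. In Section~\ref{sec:blueprints} we describe a family of partial orientations, and in Section~\ref{sec:construction} we show that each of them extends to a P-cube. Section~\ref{sec:lower} proves the lower bound and its consequences. The upper bound follows in Section~\ref{sec:upper}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Unique Sink Orientations and P-Cubes}

We describe an orientation of the cube $\{0,1\}^n$ by the sets $\out(v)\subseteq[n]$ of coordinates in which the vertex $v$ has an outgoing edge. We say that coordinate $i$ \emph{points to} $1-v_i$ at $v$ if $i\in\out(v)$, and that it points to $v_i$ otherwise. An orientation is a USO if every face has exactly one sink.

\begin{lemma}[Szab\'o and Welzl~\cite{SzW01}]\label{lem:SW}
For any two distinct vertices $v,v'$ of a USO, there is a coordinate $i$ with $v_i\neq v'_i$ that belongs to exactly one of $\out(v)$ and $\out(v')$.
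\end{lemma}

A \emph{P-matrix} is a square matrix whose principal minors are all positive. Given a P-matrix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the P-LCP asks for $w,z\geq0$ with $w-Mz=q$ and $w^Tz=0$. For every vertex $v$, the system $w-Mz=q$ has a unique solution with $z_i=0$ whenever $v_i=0$, and $w_i=0$ whenever $v_i=1$. The other $n$ variables are the \emph{basic variables} at $v$. The instance is \emph{non-degenerate} if no basic variable is zero at any vertex. In this case we let $\out(v)$ be the set of indices of the negative basic variables. This defines a USO~\cite{SW78}, the \emph{P-cube} of $(M,q)$.

\subsection{Pivot Rules}

\begin{definition}\label{def:rule}
A \emph{deterministic sign-based pivot rule} starts at $v^0=(0,\dots,0)$. As long as $\out(v^k)\neq\emptyset$, it chooses a non-empty set $S^k\subseteq\out(v^k)$ as an arbitrary function of $n$ and the history
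\[
v^0,\ \out(v^0),\ \dots,\ v^k,\ \out(v^k).
\]
It then obtains $v^{k+1}$ from $v^k$ by flipping the coordinates in $S^k$. This step counts as one \emph{iteration} and as $|S^k|$ \emph{exchanges}. The rule is \emph{simple} if always $|S^k|=1$.
\end{definition}

The definition covers least-index rules, round-robin and least-entered rules, the rule that exchanges all negative variables, and any deterministic combination of these that is driven by the history.

\subsection{Decision Processes}

A \emph{process} assigns to every coordinate $i\in[n]$ two affine functions on $\mathbb R^n$, called \emph{actions}:
\[
A_i^b(u)=c_i^b+\sum_{k=1}^n p_{ik}^b u_k,\qquad b\in\{0,1\}.
\]
We call $c_i^b$ the \emph{cost} and $\tau_i^b:=1-\sum_kp_{ik}^b$ the \emph{leak} of the action. If all coefficients $p_{ik}^b$ are non-negative and all leaks are positive, we have a \emph{Markov decision process (MDP)} that stops with positive probability in each step. It is convenient to allow slightly negative coefficients as well. We call a process \emph{proper} if
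\[
\tau_i^b>0\quad\text{and}\quad p_{ik}^b\geq-\frac{\tau_i^b}{2n}\qquad\text{for all }i,k,b.
\]
The \emph{values} at a vertex $v$ are the solution $u$ of the equations $u_i=A_i^{v_i}(u)$, $i\in[n]$. The \emph{reduced costs} at $v$ are $r_i(v):=A_i^{1-v_i}(u)-u_i$.

The translation from MDPs to P-LCPs in the next lemma is well known, see~\cite{GR05,JS08}.

\begin{lemma}\label{lem:process}
In a proper process, the values at every vertex exist and are unique. There is an MDP with the same reduced costs, and there is a P-LCP whose $i$th basic variable at $v$ equals $r_i(v)$ for all $i$ and $v$.
\end{lemma}

\begin{proof}
Let $\tilde A_i^b$ have cost $c_i^b$ and coefficients $\tilde p_{ik}^b:=p_{ik}^b+\tau_i^b/(2n)\geq0$. Its leak is $\tau_i^b/2$, so these actions form an MDP. For $u\in\mathbb R^n$ with mean $m$, let $\tilde u:=u+m\mathbf 1$. The map $u\mapsto\tilde u$ is a bijection, and $\sum_k\tilde u_k=2nm$. Hence
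\[
\tilde A_i^b(\tilde u)=A_i^b(u)+(1-\tau_i^b)m+\tau_i^bm=A_i^b(u)+m,
\]
which gives $\tilde A_i^b(\tilde u)-\tilde u_i=A_i^b(u)-u_i$. It thus suffices to treat the MDP.

Let $X_v$ be the identity matrix minus the matrix $(\tilde p_{ik}^{v_i})_{i,k}$. It is strictly diagonally dominant with positive diagonal, so $\det X_v>0$. In particular, the values exist and are unique. Write $X_0$ and $X_1$ for the matrices of the all-zero and the all-one vertex. The vectors $z=c^0-X_0\tilde u$ and $w=c^1-X_1\tilde u$, for $\tilde u\in\mathbb R^n$, are exactly the solutions of $w-Mz=q$, where
\[
M:=X_1X_0^{-1},\qquad q:=c^1-Mc^0.
\]
The basic variables of this system are the reduced costs. Finally, row $i$ of $X_vX_0^{-1}$ is row $i$ of $M$ if $v_i=1$, and the $i$th unit row otherwise. The principal minor of $M$ on $\{i:v_i=1\}$ is therefore $\det X_v/\det X_0>0$.
\end{proof}

A proper process without zero reduced costs is called \emph{non-degenerate}. It defines a P-cube, in which coordinate $i$ points to the side $b$ for which $A_i^b(u)$ is smaller. By the policy improvement theorem~\cite{Puterman}, flipping any non-empty set of outgoing coordinates strictly decreases the sum of the values of the MDP. Hence this P-cube is acyclic, and every pivot rule terminates on it.

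\section{Blueprints and Their Orientations}\label{sec:blueprints}

Fix positive integers $J$ and $L$, the number of phases and the number of triggers per phase. The first $3J$ coordinates are called \emph{controls}. Each phase $j\in[J]$ has three of them, a \emph{hub} $h_j$ and two \emph{gates} $g_j^0,g_j^1$. The other coordinates are called \emph{workers} and form the set $W_1$. We write $v(i)$ and $u(i)$ instead of $v_i$ and $u_i$ when this avoids double subscripts.

\begin{definition}[Blueprint]
A \emph{blueprint} specifies for $j=1,\dots,J$:
\begin{itemize}
\item \emph{targets} $\sigma_{j,1},\dots,\sigma_{j,L+1}\in\{0,1\}$,
\item distinct \emph{triggers} $f_{j,1},\dots,f_{j,L}\in W_j$,
\item a non-empty \emph{key} $K_j\subseteq W_j\setminus\{f_{j,1},\dots,f_{j,L}\}$, and a \emph{home side} $a_i\in\{0,1\}$ for each $i\in K_j$.
\end{itemize}
Here $W_{j+1}:=W_j\setminus K_j$. Controls have home side $1$, and workers in $W_{J+1}$ have home side $0$.
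\end{definition}

Coordinate $i$ is \emph{at home} at a vertex $v$ if $v_i=a_i$, and \emph{away} otherwise. We group the keys and controls into the \emph{blocks}
\[
B_{2j-1}:=K_j\cup\{h_j\},\qquad B_{2j}:=\{g_j^0,g_j^1\}\qquad(j\in[J]).
\]
A vertex is \emph{regular of level} $\ell\in[2J]$ if all coordinates of $B_1,\dots,B_{\ell-1}$ are at home, some coordinate of $B_\ell$ is away, and all controls of later blocks are away. The start vertex is regular of level $1$.

Let $v$ be regular of level $2j-1$. Its \emph{stage} is the smallest $t\in[L]$ with $v(f_{j,t})\neq\sigma_{j,t}$, or $L+1$ if there is none. If $v$ has stage $t$, we call it \emph{safe} if some $i\in K_j$ satisfies $v_i\neq a_i=\sigma_{j,t}$.

\begin{definition}\label{def:prescribed}
The \emph{prescribed orientation} at a regular vertex $v$ of level $\ell$ is as follows.
\begin{itemize}[leftmargin=1.2cm]
\item[(O1)] The edges in all coordinates of earlier blocks, and in all controls of later blocks, are incoming.
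\item[(O2)] Let $\ell=2j-1$ and let $t$ be the stage of $v$. Every trigger $f_{j,t'}$ with $t'<t$ points to $\sigma_{j,t'}$. The hub $h_j$ points away if $v$ is safe, and home otherwise. If $v$ is unsafe and $h_j$ is at home, all of $K_j$ points home. All remaining workers in $W_j$ point to $\sigma_{j,t}$.
\item[(O3)] Let $\ell=2j$. Both gates of $B_\ell$ point home, and all workers in $W_{j+1}$ point to $1-v(g_j^1)$.
\end{itemize}
\end{definition}

At a safe vertex with the hub away, the key and the unused triggers look just like all other workers. We also record three immediate consequences of the definition.

\begin{lemma}\label{lem:regular}
The prescribed orientation has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Every regular vertex has an outgoing edge.
\item An iteration from a regular vertex of level $\ell$ leads to a regular vertex of level $\ell$, or to a vertex at which $B_1,\dots,B_\ell$ are at home and all later controls are away. For $\ell<2J$, the latter is regular of level $\ell+1$.
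\item The regular vertices of levels at most $2j$, and the orientation prescribed at them, depend only on the data of phases $1,\dots,j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a safe vertex has an outgoing edge in its key. At an unsafe vertex, either the hub is away and points home, or some worker of the key is away and points home. At even levels, some gate is away and points home. Part (b) follows from (O1), since every block contains a control. For (c), note that the definitions mention no target, trigger, key or home side of a later phase.
\end{proof}

\section{A Construction Based on Degeneracy}\label{sec:construction}

In this section we turn an arbitrary blueprint into a proper process. Throughout, $n$ is sufficiently large, and the constants hidden in $O(\cdot)$ are absolute. Note that $J,L<n$.

\subsection{The Process}

We use the parameters
\[
\xi:=n^{-3},\qquad \eps:=\xi^{J+4},\qquad \delta_j:=\xi^{j+1},\qquad
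\gamma_\ell:=\eps^{(L+3)(2J+1-\ell)},\qquad \omega_{j,t}:=\eps^t\gamma_{2j},
\]
for $j\in[J]$, $\ell\in[2J+1]$ and $t\in[L+1]$. They satisfy
\begin{equation}\label{eq:scales}
\delta_j\leq\xi^2,\qquad \eps\leq\delta_j\xi^3,\qquad \gamma_\ell\leq\eps\gamma_{\ell+1},\qquad
\eps^{-2}\gamma_{2j-1}\leq\omega_{j,t}\leq\eps\gamma_{2j}.
\end{equation}

We write $A_i^{\home}:=A_i^{a_i}$ and $A_i^{\away}:=A_i^{1-a_i}$, and first give the linear parts of these actions. A trigger that is not at its target pays a \emph{penalty} proportional to the value of its hub. The total penalty of worker $i$ on side $b$ is
\[
\Pi_i^b:=\sum_{(j,t)\,:\,f_{j,t}=i,\ \sigma_{j,t}\neq b}\omega_{j,t}\,u(h_j).
\]
For a worker $i\in K_k$ we set
\begin{align*}
A_i^{\home}&=(1-\gamma_{2k-1})\,u(h_k)+\Pi_i^{a_i},\\
A_i^{\away}&=\sum_{j<k}\delta_j\Bigl(u(g_j^{a_i})-u(g_j^{1-a_i})\Bigr)
+\delta_k\Bigl(u(g_k^{a_i})-\xi\,u(g_k^{1-a_i})\Bigr)+\Pi_i^{1-a_i}.
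\end{align*}
For $i\in W_{J+1}$ we use the same formulas with $k=J+1$, omitting the terms that contain $h_k$ or $g_k^b$. In both cases, the penalties of $i$ only involve hubs $h_j$ with $j<k$, each at most once.

Let $\Lambda_\ell$ be $\xi\gamma_\ell$ times the sum of $u(r)$ over all controls $r$ in $B_1,\dots,B_{\ell-1}$. For the controls we set
\begin{align*}
A_{h_j}^{\home}&=\frac{1-\gamma_{2j-1}}{|K_j|}\sum_{i\in K_j}u_i+\Lambda_{2j-1},
&A_{h_j}^{\away}&=0,\\
A_{g_j^b}^{\home}&=(1-\gamma_{2j})\,u(g_j^{1-b})+\Lambda_{2j},
&A_{g_j^b}^{\away}&=\xi\sum_{t\in[L+1]\,:\,\sigma_{j,t}=b}u(f_{j,t}).
\end{align*}
In the last sum, the symbol $u(f_{j,L+1})$ stands for $\omega_{j,L+1}\,u(h_j)$.

The idea is the following. During phase $j$ the hub has value about $1$. The first violated trigger pays by far the largest penalty, and the gates broadcast its target to all workers. Once the key and the hub are at home, the value of the hub drops to zero, which releases the triggers. Later gates are too weak to be noticed, since $\delta_j$ decreases with $j$. Earlier gates would be too strong, so they must be switched off. The terms $\Lambda_\ell$ enforce this by locking each control until all earlier blocks are at home.

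\begin{lemma}\label{lem:proper}
For any choice of costs, the process is proper.
\end{lemma}

\begin{proof}
All coefficients of home actions are non-negative. By~\eqref{eq:scales}, they sum to at most $1-\gamma_{2k-1}+n\eps\gamma_{2k-1}<1$ for a worker with index $k$ as above, where $\gamma_{2J+1}=1$. For a control in $B_\ell$ they sum to at most $1-\gamma_\ell+n\xi\gamma_\ell<1$. In an away action, the absolute values of the coefficients sum to at most $\max(4\xi^2+n\eps,\,n\xi)\leq1/2$. Its leak is thus at least $1/2$, and each coefficient is at least $-\xi^2\geq-1/(4n)$.
\end{proof}

For each level $\ell$ we define a cost vector $c^{(\ell)}$ that is zero except on the away actions of $B_\ell$.
\begin{itemize}
\item For $\ell=2j-1$, the away action of each $i\in K_j$ costs $1$, and that of $h_j$ costs $1/(1-\gamma_\ell)$.
\item For $\ell=2j$, the away action of $g_j^b$ costs $1+b\gamma_\ell/2$.
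\end{itemize}
We denote the reduced costs under $c^{(\ell)}$ by $r^{(\ell)}$. Each of these cost vectors is highly degenerate.

\begin{lemma}\label{lem:finished}
Let $v$ be regular of level $\ell$. For $m<\ell$, the reduced cost $r_i^{(m)}(v)$ is positive if $i\in B_m$ and zero otherwise. Under $c^{(\ell)}$, all coordinates of $B_1,\dots,B_{\ell-1}$ and all hubs of blocks after $B_\ell$ have value zero at $v$.
\end{lemma}

\begin{proof}
For $m<\ell$, no action chosen by $v$ has a cost under $c^{(m)}$. All values are therefore zero, and the reduced costs are the costs of the actions that are not chosen.

The home actions of $B_1,\dots,B_{\ell-1}$ have no costs and only involve coordinates of these blocks. Their coefficients are non-negative with sums below $1$, so these coordinates have value zero. A later hub is away, and its away action is identically zero under $c^{(\ell)}$.
\end{proof}

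\subsection{The Resulting Orientation}

We now compute the remaining edges, first at odd and then at even levels.

\begin{lemma}\label{lem:odd}
Let $v$ be regular of level $\ell=2j-1$. For every $i\notin B_1\cup\dots\cup B_{\ell-1}$, the reduced cost $r_i^{(\ell)}(v)$ is non-zero and orients the edge as prescribed.
\end{lemma}

\begin{proof}
Let $u$ be the values at $v$ under $c^{(\ell)}$, and let $t$ be the stage of $v$. We abbreviate
\[
\sigma:=\sigma_{j,t},\quad \gamma:=\gamma_\ell,\quad \delta:=\delta_j,\quad
H:=u(h_j),\quad G_b:=u(g_j^b),\quad T:=\omega_{j,t}H,\quad d:=\delta\xi T.
\]
By Lemma~\ref{lem:finished}, all hubs other than $h_j$ and all gates of earlier phases have value zero. In particular, only penalties of phase $j$ are present, and $\Lambda_\ell=0$.

\medskip\noindent\emph{The values of the gates.}
For $i\in W_{j+1}$, let $e_i:=u_i-T$ if $t\leq L$ and $i=f_{j,t}$, and let $e_i:=u_i$ otherwise. Let $U$ be the maximum of $\eps|T|$ and all $|e_i|$. The gates of phases $k\geq j$ are away and their triggers lie in $W_{j+1}$, so
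\begin{equation}\label{eq:gatebound}
|u(g_k^b)|\leq\xi(|T|+nU)\qquad(k\geq j).
\end{equation}
The triggers before $f_{j,t}$ pay no penalty at $v$, and those after it pay at most $\eps|T|$ in absolute value. As $\sum_{k\geq j}\delta_k\leq2\delta$, the equations of the workers give
\[
U\leq\eps|T|+4\delta\xi(|T|+nU).
\]
By~\eqref{eq:scales} this implies $U\leq5|d|$, and hence $nU=O(\xi^2|T|)$. The term $T$ enters the sum of the gate $g_j^\sigma$ and not that of $g_j^{1-\sigma}$, also when $t=L+1$. Therefore
\begin{equation}\label{eq:gates}
\delta G_\sigma=d+O(\xi^2|d|),\qquad \delta G_{1-\sigma}=O(\xi^2|d|).
\end{equation}

\medskip\noindent\emph{The key and the hub.}
Call $i\in K_j$ \emph{positive} if $a_i=\sigma$, and \emph{negative} otherwise. All home actions in $K_j$ evaluate to $Z:=(1-\gamma)H$. By~\eqref{eq:gates}, the away actions of positive and negative workers evaluate to
\begin{align*}
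Y_+&:=1+\delta(G_\sigma-\xi G_{1-\sigma})=1+d+O(\xi^2|d|),\\
Y_-&:=1+\delta(G_{1-\sigma}-\xi G_\sigma)=1-\xi d+O(\xi^2|d|),
\end{align*}
respectively. Let $s:=|K_j|$. Let $m_+$ and $m_-$ be the numbers of positive and negative workers that are away, and put
\[
m:=m_++m_-,\qquad E:=m_+(Y_+-1)+m_-(Y_--1).
\]
Note that $v$ is safe if and only if $m_+\geq1$.

If the hub is away, then $H=1/(1-\gamma)$ and $Z=1$. If it is at home, then $m\geq1$ by regularity, and its equation reads $Z=(1-\gamma)^2\bigl(m+E+(s-m)Z\bigr)/s$. Solving it gives
\begin{equation}\label{eq:Z}
Z=\kappa\Bigl(1+\frac Em\Bigr),\qquad\text{where}\quad
\kappa:=\frac{(1-\gamma)^2m}{s-(1-\gamma)^2(s-m)}\in[1-2n\gamma,\,1).
\end{equation}
Since $|E|/m=O(|d|)=O(\xi|H|)$, we have $H=1+O(\xi)$ in both cases. Thus $T$ and $d$ are positive, and $0<Y_-<1<Y_+$. Moreover,~\eqref{eq:scales} gives $\gamma\leq\xi^3d$. If $v$ is safe, then $E\geq d-O(n\xi d)\geq d/2$. If $v$ is unsafe, then $E\leq0$.

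Suppose that the hub is away. Then $Y_-<Z<Y_+$, so positive workers point home and negative workers point away. That is, all of $K_j$ points to $\sigma$. The home action of the hub evaluates to $(1-\gamma)(1+E/s)$. This is larger than the away value $1/(1-\gamma)$ if $v$ is safe, and smaller if $v$ is unsafe.

Suppose that the hub is at home. By~\eqref{eq:Z} we have $Z<1+E/m\leq Y_+$, so positive workers point home, which is $\sigma$. The two actions of the hub evaluate to $Z/(1-\gamma)$ and $1/(1-\gamma)$. If $v$ is safe, then
\[
Z\geq(1-2n\gamma)\Bigl(1+\frac d{2n}\Bigr)>1>Y_-,
\]
so the hub and the negative workers point away. If $v$ is unsafe, then $Z=\kappa Y_-<Y_-<1$, so they point home. All of this agrees with (O2).

\medskip\noindent\emph{The other workers.}
Let $i\in W_{j+1}$. By~\eqref{eq:gatebound}, the gates of phases $k>j$ contribute $O(\xi d)$ to its away action. By~\eqref{eq:gates},
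\[
A_i^{1-\sigma}(u)-A_i^{\sigma}(u)=d+O(\xi d)+\Pi_i^{1-\sigma}-\Pi_i^{\sigma},
\]
whichever of the two sides is home. If $i=f_{j,t'}$ with $t'\leq t$, its penalty is at least $T>2d$, so $i$ points to $\sigma_{j,t'}$. Otherwise its penalty is at most $\eps T\leq\xi^2d$, so $i$ points to $\sigma$.

\medskip\noindent\emph{The later controls.}
All workers in $W_{j+1}$ and all controls of later blocks have values in $[-2T,2T]$. Consider a control in $B_{\ell'}$ with $\ell'>\ell$. Its away action is the chosen one, and evaluates to at most $2T$. Its home action evaluates to at least $-2T+\xi\gamma_{\ell'}(H-2nT)$. Since $T\leq2\eps\gamma_{\ell'}$, the latter is larger. The edge is thus incoming, as required by (O1).
\end{proof}

\begin{lemma}\label{lem:even}
Let $v$ be regular of level $\ell=2j$. For every $i\notin B_1\cup\dots\cup B_{\ell-1}$, the reduced cost $r_i^{(\ell)}(v)$ is non-zero and orients the edge as prescribed.
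\end{lemma}

\begin{proof}
Let $u$ be the values at $v$ under $c^{(\ell)}$. Put $\gamma:=\gamma_\ell$, $\delta:=\delta_j$, $G_b:=u(g_j^b)$ and $D:=G_1-G_0$. By Lemma~\ref{lem:finished}, all hubs and all earlier gates have value zero. Hence all penalties vanish, and $\Lambda_\ell=0$.

Let $U:=\max_{i\in W_{j+1}}|u_i|$. The gates of later phases have absolute value at most $n\xi U$. The equations of the workers give $U\leq\delta|D|+4\delta\xi\cdot n\xi U$, so $U\leq2\delta|D|$. The away action of $g_j^b$ therefore evaluates to
\[
Y_b=1+b\gamma/2+O(\xi^2|D|).
\]
At most one gate of $B_\ell$ is at home. If none is, then $D=Y_1-Y_0$. If $g_j^0$ is at home, then $D=\gamma Y_1$. If $g_j^1$ is at home, then $D=-\gamma Y_0$. In each case $|D|\leq2\gamma$, so $Y_b=1+b\gamma/2+O(\xi^2\gamma)$. It follows that $D>0$ if $v(g_j^1)=0$, and $D<0$ otherwise.

It also follows that $(1-\gamma)Y_{1-b}<Y_b$ for both $b$. Since $G_b$ equals $Y_b$ or $(1-\gamma)Y_{1-b}$, we have $G_b\leq Y_b$. The home action of $g_j^b$ thus evaluates to $(1-\gamma)G_{1-b}<Y_b$, and both gates point home.

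For $i\in W_{j+1}$ we have $A_i^0(u)-A_i^1(u)=\delta D+O(\xi\delta|D|)$, whichever side is home. So $i$ points to $1$ if $D>0$ and to $0$ if $D<0$. This proves (O3).

Finally, all workers in $W_{j+1}$ and all later controls have values in $[-\gamma,\gamma]$. For a control in $B_{\ell'}$ with $\ell'>\ell$, the away action evaluates to at most $\gamma$. The home action evaluates to at least
\[
-\gamma+\xi\gamma_{\ell'}(G_0+G_1-n\gamma)\geq\xi\gamma_{\ell'}-\gamma>\gamma,
\]
where we used $\gamma\leq\eps\gamma_{\ell'}$. The edge is thus incoming.
\end{proof}

It remains to compose the degenerate cost vectors, in the same way as right-hand sides are composed in~\cite{BW23}.

\begin{theorem}\label{thm:realize}
For sufficiently large $n$ and every blueprint, there is a non-degenerate proper process whose P-cube has the prescribed orientation at every regular vertex. The process, and the MDP and P-LCP obtained from it, have rational data of encoding length polynomial in $n$.
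\end{theorem}

\begin{proof}
Continue the list $c^{(1)},\dots,c^{(2J)}$ with the $2n$ cost vectors that are $1$ on a single action and $0$ elsewhere. We use the costs
\[
c:=\sum_{m=1}^{2J+2n}\eta^mc^{(m)}
\]
for a small $\eta>0$. The process is proper by Lemma~\ref{lem:proper}. Reduced costs are linear in the costs, so $r_i(v)=\sum_m\eta^mr_i^{(m)}(v)$. Some term of this sum is non-zero, since the unit cost on the action $A_i^{1-v_i}$ gives reduced cost $1$.

The coefficients of the process and the vectors $c^{(m)}$ have polynomial encoding length. By Cramer's rule, there is thus an integer $N$, polynomial in $n$, such that every non-zero $|r_i^{(m)}(v)|$ lies between $2^{-N}$ and $2^N$. For $\eta:=2^{-2N-2}$, each $r_i(v)$ has the sign of its first non-zero term. In particular, the process is non-degenerate, and all encoding lengths are polynomial.

Let $v$ be regular of level $\ell$. By Lemma~\ref{lem:finished}, the first non-zero term is positive for the coordinates of earlier blocks. For all other coordinates, the terms with $m<\ell$ vanish, and the term with $m=\ell$ has the prescribed sign by Lemmas~\ref{lem:odd} and~\ref{lem:even}.
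\end{proof}

\section{The Lower Bound}\label{sec:lower}

By Theorem~\ref{thm:realize}, an adversary only has to choose a blueprint. By Lemma~\ref{lem:regular}(c), it may do so one phase at a time.

\begin{theorem}\label{thm:main}
For every deterministic sign-based pivot rule and every sufficiently large $n$, there is a non-degenerate P-LCP of dimension $n$ on which the rule performs $\Omega(n^2/\log n)$ iterations and $\Omega(n^3/\log n)$ exchanges. The instance arises from an MDP with two actions per state and has encoding length polynomial in $n$. All constants are independent of the rule.
\end{theorem}

\begin{proof}
Let $J:=\lfloor n/(70\ln n)\rfloor$, $L:=\lfloor n/32\rfloor$ and $s:=\lceil32\ln n\rceil$. Our keys will have at most $s$ elements. Since $J(s+3)\leq n/2$, every set $W_j$ will contain at least $n/2$ workers.

Suppose that the data of the phases before $j$ have been fixed, and that they determine the run of the rule up to its first arrival at a regular vertex $v$ of level $2j-1$. This holds for $j=1$. We continue the run with provisional answers, and then choose the data of phase $j$ so that these answers are correct.

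\medskip\noindent\emph{Choosing the triggers.}
Choose $\sigma_{j,1}$ such that at least $n/4$ workers $i\in W_j$ have $v_i\neq\sigma_{j,1}$, and let the targets alternate from there on. In stage $t=1,\dots,L$, we answer at the current vertex $x$ with
\begin{equation}\label{eq:answer}
\out(x)=Q_t(x):=\bigl\{i\in W_j\setminus\{f_{j,1},\dots,f_{j,t-1}\}: x_i\neq\sigma_{j,t}\bigr\}.
\end{equation}
Each iteration removes the flipped coordinates from this set. Eventually the rule moves to a vertex $y$ with $|Q_t(y)|<n/8$. Before answering at $y$, we let $f_{j,t}$ be any coordinate flipped in this last iteration, and we begin stage $t+1$ at $y$.

Since the target is reversed, the new stage begins with
\[
|Q_{t+1}(y)|=|W_j|-t-|Q_t(y)|\geq\frac n2-\frac n{32}-\frac n8\geq\frac n4.
\]
Each of the $L$ stages thus takes at least one iteration and more than $n/8$ exchanges.

\medskip\noindent\emph{Choosing the key.}
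Let $R_t$ be the last answer given in stage $t\in[L]$. It has at least $n/8$ elements and is contained in all other answers of this stage. Say that a pair $(i,b)$ \emph{covers} $t$ if $i\in R_t$ and $b=\sigma_{j,t}$. We greedily select pairs that cover all of $[L]$, using only workers that are not triggers of phase $j$, and using no worker twice.

As long as fewer than $s$ pairs have been selected, every $t$ is covered by at least $n/8-L-s\geq n/16$ available pairs. There are at most $2n$ pairs in total, so some available pair covers at least a fraction $1/32$ of the stages that are still uncovered. As $L(31/32)^s<1$, at most $s$ pairs suffice. We let $K_j$ consist of the workers of the selected pairs, and set $a_i:=b$ for each selected pair $(i,b)$.

\medskip\noindent\emph{Correctness of the answers.}
Let $x$ be a vertex answered in stage $t\leq L$. Only workers of $W_j$ have been flipped since the arrival at $v$. Hence $x$ is regular of level $2j-1$, and $h_j$ is away. The triggers $f_{j,1},\dots,f_{j,t-1}$ are at their targets, because they have not been outgoing since they were chosen. The trigger $f_{j,t}$ lies in $R_t\subseteq Q_t(x)$, so it is not at its target. Thus $x$ has stage $t$ in the sense of Section~\ref{sec:blueprints}. The pair that covers $t$ shows that $x$ is safe. By (O1) and (O2), the answer~\eqref{eq:answer} is the prescribed one.

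\medskip\noindent\emph{Reaching the next phase.}
If $j<J$, complete the blueprint temporarily in any way, for instance with keys of size one, and realize it by Theorem~\ref{thm:realize}. The rule terminates on this P-cube. By Lemma~\ref{lem:regular}(a) and (b), it therefore arrives at a regular vertex of level $2j+1$. By Lemma~\ref{lem:regular}(c), the run up to this arrival does not depend on the temporary choices. We discard them and continue with phase $j+1$.

After $J$ phases, Theorem~\ref{thm:realize} yields a single instance on which the rule follows the whole run described above. This run has at least $JL=\Omega(n^2/\log n)$ iterations and at least $JLn/8=\Omega(n^3/\log n)$ exchanges.
\end{proof}

The choice of the start vertex in Definition~\ref{def:rule} is immaterial, since we may rename the two actions of any coordinate.

\subsection{P-Matroids, Policy Iteration and the Simplex Method}

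Our instances lie in several classes at once, so Theorem~\ref{thm:main} can be restated in each of them.

\begin{corollary}
Let $n$ be sufficiently large. The following hold for deterministic rules with unlimited memory and a prescribed start.
\begin{enumerate}[label=(\alph*)]
\item Every simple sign-based pivot rule needs $\Omega(n^3/\log n)$ steps on some acyclic P-matroid USO of dimension $n$.
\item Every variant of policy iteration that sees only the sets of improving actions, and only switches to improving actions, needs $\Omega(n^2/\log n)$ iterations and $\Omega(n^3/\log n)$ switches on some discounted MDP. This MDP has $n$ states with two actions each and one absorbing state, and its discount factor depends on $n$.
\item Every simplex pivot rule that sees only the bases it visits and the signs of their reduced costs needs $\Omega(n^3/\log n)$ pivots on some linear program whose feasible region is a combinatorial $n$-cube.
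\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) holds since every P-cube is a P-matroid USO~\cite{Klaus}.

For (b), take the MDP of Theorem~\ref{thm:main}, with coefficients $\tilde p_{ik}^b$. Choose a discount factor $\beta\in(0,1)$ that is at least every sum $\sum_k\tilde p_{ik}^b$. Use $\tilde p_{ik}^b/\beta$ as transition probabilities, and send the remaining probability to an absorbing state of cost zero. This changes no value or reduced cost.

For (c), take the standard linear program of this MDP~\cite{Puterman}. It minimizes $\sum_{i,b}c_i^bx_i^b$ subject to $x\geq0$ and
\[
x_i^0+x_i^1-\sum_{k,b}\tilde p_{ki}^bx_k^b=1\qquad(i\in[n]).
\]
Its feasible region is bounded. Its feasible bases are exactly the choices of one action per state, all of them are non-degenerate, and their reduced costs are the numbers $r_i(v)$. The feasible region is thus a combinatorial cube, on which the simplex rule acts as a simple sign-based pivot rule.
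\end{proof}

\section{An Upper Bound}\label{sec:upper}

We finally show that Theorem~\ref{thm:main} is not far from the truth. The argument is the halving method from learning theory~\cite{Littlestone88}, adapted to an algorithm that has to follow directed edges. We use the theorem of Foniok, G\"artner, Klaus and Sprecher~\cite{FGKS14} that there are $2^{O(n^3)}$ P-cubes of dimension $n$. The resulting rule is not computationally efficient.

\begin{proposition}\label{prop:upper}
There is a simple deterministic sign-based pivot rule that reaches the sink of every $n$-dimensional P-cube with $O(n^4)$ exchanges.
\end{proposition}

\begin{proof}
The rule works in epochs. Let $\mathcal H$ be the set of P-cubes that agree with all answers received before the current epoch. Call a vertex $v$ \emph{decided} if more than half of the members of $\mathcal H$ have the same outgoing set at $v$, and denote this set by $\out^*(v)$. For any two decided vertices, some member of $\mathcal H$ agrees with $\out^*$ at both. Hence $\out^*$ satisfies the conclusion of Lemma~\ref{lem:SW} on decided vertices.

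Call a path \emph{good for} a face $F$ if it lies in $F$, flips no coordinate twice, leaves only decided vertices and only along edges in $\out^*$, and ends at a vertex that is undecided or has no edge of $\out^*$ in $F$. We claim that every $v\in F$ is the start of a path that is good for $F$.

We use induction on the dimension of $F$. If the trivial path is not good, then $v$ is decided and some coordinate $i\in\out^*(v)$ is free in $F$. Split $F$ along $i$ into the facets $F_0\ni v$ and $F_1$. Take a path from $v$ that is good for $F_0$. Take a second path that flips $i$ and continues with a path that is good for $F_1$. If either ends at an undecided vertex, we are done. Otherwise, neither endpoint has an edge of $\out^*$ in $F$, except possibly in coordinate $i$. By Lemma~\ref{lem:SW}, exactly one of them has this edge, so the other path is good for $F$.

In each epoch, the rule follows a path from its current vertex that is good for the whole cube. It ends the epoch early at the first vertex whose answer differs from $\out^*$. If the epoch ends at such a vertex or at an undecided one, at most half of $\mathcal H$ remains. Otherwise the rule has reached the sink. There are thus $O(n^3)$ epochs, each with at most $n$ exchanges.
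\end{proof}

The optimal number of steps of a simple deterministic sign-based rule on P-cubes therefore lies between $\Omega(n^3/\log n)$ and $O(n^4)$. Our adversary chooses each trigger after seeing the move of the rule, and we do not know whether randomized rules obey a similar lower bound.

\end{document}
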